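# A Short Convergence Proof for Vector Field Guidance onto Elliptical Orbits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Borkar, Borkar and Sinha for vector field guidance onto an ellipse. As in that theorem, the agent has constant speed and takes the commanded heading exactly. We measure its position in the norm whose unit circle is the ellipse. The gradient of this norm is bounded below, so one scalar differential inequality gives exponential convergence from every initial position, including the centre. No case analysis, invariance principle or linearisation is needed. Suppose next that the parameters of the ellipse change at a sufficiently small rate $\epsilon$, with semi-axes between fixed positive bounds. The same inequality and a short far-field estimate then show that the agent approaches an $O(\epsilon)$ neighbourhood of the moving ellipse and keeps circling.

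## I. Introduction

This paper concerns an aerial agent that monitors a ground convoy by flying around it on an ellipse. Borkar, Borkar and Sinha [1] steer the agent along the concentric ellipse through its position, with a heading correction towards the desired one. Their main result [1, Proposition 1] says that an agent which takes this heading exactly converges to a stationary ellipse from any initial position. They extend it to a slowly moving ellipse, with an error of the order of its rate of change. We prove both statements. The second needs the semi-axes to stay bounded. This hypothesis is left implicit in [1], and we show that it cannot be dropped.

The proof in [1] uses the Lyapunov function $(\gamma-1)^2$, where $\gamma=x^2/a^2+y^2/b^2$. It treats the inside, the outside and the ellipse itself in turn, discusses the discontinuity of the field at the centre, and applies LaSalle's principle. The moving case is analysed with Alekseev's formula and a second Lyapunov argument. There is a journal version [2]; our comparisons are with the text of [1].

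The same field belongs to the class studied by Kapitanyuk, Proskurnikov and Cao [3]. They use an integral estimate to show that trajectories approach either the path or a critical point. Linearisation then excludes the second alternative for an ellipse, for every start other than the centre. Yao and Cao [4] prove local exponential convergence and local input-to-state stability for such fields. Van Gool et al. [5, Proposition 1] obtain exponential convergence from a scalar inequality, assuming that the gradient of the level function is bounded below along the trajectory. To make this assumption hold globally, they pass to a different field in one more dimension, following [6].

These arguments must allow for the vanishing of $\nabla\gamma$ at the centre. We keep the field and differentiate $r=\sqrt\gamma$ instead. Since $r$ is a norm, $|\nabla r|$ has a positive lower bound on the whole punctured plane. The error then satisfies a closed scalar inequality, which can be integrated directly.

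The ingredients are familiar. The cancellation of the tangential velocity is common to all the proofs above. Ellipses are obtained from circles by a change of coordinates in [7], [8]. Borkar and Chowdhary [9] use $\sqrt\gamma$ as a radial coordinate for speed control, and refer to [2] for convergence. Our treatment of a bounded perturbation is the standard comparison argument [10, Ch. 9].

Section II describes the orbit and its norm. Section III states the guidance law and proves convergence. Section IV gives two examples that delimit the result for a moving ellipse. The Appendix verifies that trajectories exist.

## II. Elliptical Orbits around a Convoy

Let $\mathcal E$ be the ellipse with centre $c$, tilt $\theta$ and semi-axes $a,b$, where

$$0<B\le a,b\le A. \tag{1}$$

For a stationary ellipse we take $A=\max\{a,b\}$ and $B=\min\{a,b\}$. For a position $z\in\mathbb R^2$, put

$$M=\begin{bmatrix}1/a&0\\0&1/b\end{bmatrix}\begin{bmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{bmatrix},\qquad p=z-c,\qquad r=|Mp|,\qquad \rho=|r-1|.$$

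Thus $\mathcal E=\{r=1\}$, and $r^2$ is the quantity $\gamma$ of [1].

For $p\ne0$ we have $\nabla r=M^Tu$, where $u=Mp/r$ is a unit vector. The singular values of $M$ are $1/a$ and $1/b$, so

$$\frac{|p|}{A}\le r\le\frac{|p|}{B},\qquad \frac1A\le|\nabla r|\le\frac1B,\qquad \langle p,\nabla r\rangle=r. \tag{2}$$

The point $c+p/r$ lies on $\mathcal E$, at distance $\rho|p|/r$ from $z$. Hence

$$\operatorname{dist}(z,\mathcal E)\le A\rho. \tag{3}$$

This also holds at the centre, where $\rho=1$.

**Remark 1.** In [1] the convoy is enclosed in an $l_1\times l_2$ rectangle. The semi-axes are $a=\max\{l_1/\sqrt2,R_0\}$ and $b=\max\{l_2/\sqrt2,\sqrt{aR_0}\}$, where $R_0>0$ is a fixed turn radius. If the convoy has diameter at most $D$, that construction gives $l_1\le D$ and $l_2\le2D$. So (1) holds at all times with $B=R_0$ and $A=\max\{\sqrt2D,R_0\}$.

## III. Guidance Strategy

Let $n=\nabla r/|\nabla r|$ be the outward normal to the concentric ellipse through $z$, and let $J$ be the rotation by $\pi/2$. Take $\sigma=1$ for counter-clockwise flight and $\sigma=-1$ for clockwise flight. For a gain $k>0$, the law of [1] turns the tangent $\sigma Jn$ through the angle $\sigma\psi_O$, where

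$$\psi_O=\arctan\big(k(r^2-1)\big).$$

An agent of speed $V>0$ that takes this heading obeys

$$\dot z=Vh,\qquad h=\sigma\cos\psi_O\,Jn-\sin\psi_O\,n. \tag{4}$$

At the centre, $h$ may be any unit vector, which covers the convention of [1]. As the field is discontinuous there, a *trajectory* means a locally absolutely continuous curve on $[0,\infty)$ that satisfies its equation almost everywhere. All relations involving time derivatives are meant in this sense. A trajectory of (4) exists from every initial position (see the Appendix).

**Proposition 1.** *Let $\mathcal E$ be stationary. Every trajectory of (4), from any initial position, converges to $\mathcal E$. More precisely,*

$$\operatorname{dist}(z(t),\mathcal E)\le A\,\rho(0)\,e^{k\rho(0)}\,e^{-kVt/A},\qquad t\ge0.$$

*Proof.* The zeros of $p$ at which $|\dot p|=V$ are isolated, hence countable, so $p\neq0$ almost everywhere. By (4), $\dot r=-V|\nabla r|\sin\psi_O$. The angle $\psi_O$ has the sign of $r-1$, and $|\tan\psi_O|=k(r+1)\rho\ge k\rho$. Using $|\nabla r|\ge1/A$ and $\sin\arctan s\ge s/(1+s)$ for $s\ge0$, we get

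$$\dot\rho=-V|\nabla r|\,|\sin\psi_O|\le-\frac VA\,\frac{k\rho}{1+k\rho}. \tag{5}$$

This says that the locally Lipschitz function $\rho\,e^{k\rho+kVt/A}$ is nonincreasing. Now apply (3). ∎

In particular, an agent that starts on $\mathcal E$ stays on it. There $h$ is the unit tangent, so $\mathcal E$ is a globally attracting periodic orbit.

Now let the ellipse move. Its parameters are Lipschitz functions of time, with $\theta$ taken as a continuous real angle, and $M,p,r,\rho,h$ refer to the current ellipse $\mathcal E(t)$. We also allow a measurable velocity disturbance $d(t)$, such as wind. The model is

$$\dot z=Vh+d,\qquad |\dot c|,\ |\dot a|,\ |\dot b|,\ A|\dot\theta|,\ |d|\ \le\ \epsilon. \tag{6}$$

The effect of rotation and deformation on $r$ grows with the distance from the centre. We therefore bound that distance first, and then reuse (5).

**Proposition 2.** *Suppose that (1) holds at all times and that (6) holds with $\epsilon\le BV/(8A)$. There are constants $C,\lambda>0$, depending only on $A,B,k,V$, such that every trajectory satisfies $|p(t)|\le\max\{C,|p(0)|\}$ for all $t\ge0$, and*

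$$\operatorname{dist}(z(t),\mathcal E(t))\le C\big(e^{-\lambda(t-T)}+\epsilon\big)\qquad\text{for } t\ge T:=\frac{4A|p(0)|}{BV}.$$

*If $z(0)\in\mathcal E(0)$, this distance is at most $C\epsilon$ for all $t\ge0$.*

*Proof.* Since $|\dot p|\ge V-2\epsilon>0$, we again have $p\ne0$ almost everywhere. Put $\kappa=B/A$. By (2), $\langle p,n\rangle=r/|\nabla r|\ge\kappa|p|$. For $|p|\ge A$ we have $\psi_O\ge0$, and hence

$$\frac{d}{dt}|p|\le V(\cos\psi_O-\kappa\sin\psi_O)+2\epsilon.$$

As $|p|\to\infty$, the angle $\psi_O$ tends to $\pi/2$ uniformly in $t$, because $r\ge|p|/A$. So there is $L\ge A$, depending only on $A,B,k$, such that the bracket is at most $-\kappa/2$ when $|p|\ge L$. Since $2\epsilon\le\kappa V/4$,

$$|p(t)|\le\max\{L,\ |p(0)|-\kappa Vt/4\}. \tag{7}$$

Next,

$$\frac{d}{dt}(Mp)=VMh+\Delta,\qquad \Delta=\dot Mp+M(d-\dot c). \tag{8}$$

Here $\|M\|\le1/B$ and $\|\dot M\|\le2\epsilon/B^2$. Whenever $|p|\le L$, we therefore have $|\Delta|\le K\epsilon$ with $K=4L/B^2$, and also $\rho\le L/B$. The term $\Delta$ changes the derivative of $r=|Mp|$ by at most $|\Delta|$. Thus (5) becomes

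$$\dot\rho\le-\frac VA\,\frac{k\rho}{1+k\rho}+K\epsilon\le-\lambda\rho+K\epsilon,\qquad \lambda=\frac{kV}{A(1+kL/B)}. \tag{9}$$

By (7), this holds for $t\ge T$, and integration gives

$$\rho(t)\le\frac LB\,e^{-\lambda(t-T)}+\frac{K\epsilon}{\lambda}. \tag{10}$$

If $z(0)\in\mathcal E(0)$, then $|p(0)|\le L$ and $\rho(0)=0$. In that case (9) holds from time zero, and $\rho\le K\epsilon/\lambda$ throughout. By (3) and (7), we may take $C=\max\{AL/B,\,AK/\lambda\}$. ∎

**Remark 2.** The error is also expressed in [1] through $\Gamma=|\langle\nabla\gamma,h\rangle|$. We have $\Gamma=2r|\nabla r||\sin\psi_O|\le2kr(r+1)\rho/B$. So (7) and (10) give $\limsup_{t\to\infty}\Gamma=O(\epsilon)$ as well.

**Remark 3.** The two proofs use only that $\psi_O\in(-\pi/2,\pi/2)$ has the sign of $r-1$ and satisfies $|\tan\psi_O|\ge k\rho$. They therefore apply to any variable gain bounded below by $k$, such as the curvature-weighted gain of [9].

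For monitoring, the agent must also keep going around the convoy. Write $u=(\cos\phi,\sin\phi)$, so that $\phi$ is its angular coordinate relative to the current ellipse.

**Corollary 1.** *In Proposition 2, suppose that $\epsilon$ is sufficiently small in terms of $A,B,k,V$. Then every trajectory eventually satisfies $\sigma\dot\phi\ge V/(2A)$.*

*Proof.* Since $MJM^T=(\det M)J$, the vector $MJn$ is a positive multiple of $Ju$. Its length is at least $1/A$. For $t\ge T$, the inner product of (8) with $\sigma Ju$ gives

$$\sigma r\dot\phi\ge\frac VA\cos\psi_O-\frac VB|\sin\psi_O|-K\epsilon.$$

The right side, divided by $r$, tends to $V/A$ as $(\rho,\epsilon)\to(0,0)$. The claim follows from (10). ∎

## IV. Examples

Both examples are circles centred at the origin, with $d=0$ and $\sigma=1$.

**Example 1 (the semi-axes must be bounded).** Let $a=b=1+\epsilon t$ with $\epsilon>0$. The radial equation is

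$$\frac d{dt}|p|=V\sin\arctan\big(k(1-|p|^2/a^2)\big).$$

By the intermediate value theorem, some $s\in(0,1)$ satisfies $s\epsilon=V\sin\arctan(k(1-s^2))$. Then $|p(t)|=s(1+\epsilon t)$ solves the radial equation. The distance to the circle is $(1-s)(1+\epsilon t)$, which is unbounded however small $\epsilon$ is.

**Example 2 (the estimate concerns distance to the curve).** The analysis in [1] also compares the agent with a reference point $w(t)$, obtained by inserting the current parameters into the periodic solution for a stationary ellipse. The error $z-w$ is said there to remain small, although the argument given bounds the distance to the curve. The pointwise statement does not hold in general.

Take $a=b=1+e^{-\epsilon t}$, so that $w(t)$ has modulus $a(t)$ and polar angle $Vt/a(t)$. For $1\le\epsilon t\le2$, its angular velocity is

$$\frac Va+\frac{V\epsilon t\,e^{-\epsilon t}}{a^2}\ge\frac Va+\frac{2e^{-2}V}{(1+e^{-1})^2}>\frac Va+\frac V7.$$

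Suppose that an agent of speed $V$ stays within $1/10$ of $w$ on this interval. Its angular velocity is then at most $V/(a-1/10)\le V/a+V/9$. So the difference of the two polar angles changes by at least $2V/(63\epsilon)$. But closeness confines this difference to an interval of length $2\arcsin(1/10)$, which is impossible for small $\epsilon$.

## V. Conclusions

In the norm defined by the ellipse, the convergence theorem of [1] reduces to the single inequality (5). This gives an explicit exponential rate and covers a start at the centre. For a slowly moving ellipse with semi-axes between fixed positive bounds, the inequality gains one additive term. The resulting $O(\epsilon)$ bound and the admissible range of $\epsilon$ do not depend on the initial position.

Like the theorems of [1], these results concern an agent that takes the commanded heading exactly. The heading feedback loop and the turn rate limit are not analysed here.

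## Appendix

The estimates above hold for every trajectory. The following lemma shows that trajectories exist, a point taken for granted in [1].

We use Carathéodory's theorem [11, Sec. I.5] in the following form. Let $U\subset\mathbb R^2$ be open. Let $f(t,p)$ be bounded, measurable in $t$, and locally Lipschitz in $p\in U$ uniformly in $t$. Then $\dot p=f(t,p)$ has a unique solution from each point of $U$, which exists for all $t\ge0$ unless it reaches $\partial U$ in finite time.

**Lemma 1.** *Assume (1) and (6), with $\epsilon\ge0$ sufficiently small in terms of $A,B,k,V$. Then a trajectory exists from every initial position.*

*Proof.* Apply the theorem to $\dot p=Vh+d-\dot c$ on $U=\mathbb R^2\setminus\{0\}$. Put $\nu=kV/(2A(2+k))$ and suppose $K\epsilon\le\nu$. Where $0<r\le1/2$, we have $|p|\le L$ and $\rho=1-r\ge1/2$. The first inequality in (9) then gives $\dot r\ge2\nu-K\epsilon\ge\nu$. Hence

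$$r(t)\ge\min\{r(0)+\nu t,\ 1/2\}.$$

A solution with $p(0)\ne0$ therefore never reaches the centre, and exists for all time.

For a start at the centre, take solutions $p_j$ with $0\ne p_j(0)\to0$. They are uniformly Lipschitz, so by the Arzelà–Ascoli theorem a subsequence converges locally uniformly. The limit starts at $0$ and satisfies $r(t)\ge\min\{\nu t,1/2\}$. For $t>0$ it thus lies in $U$, where the field is continuous in $p$. Dominated convergence in the integral form of the equation shows that it is a trajectory. ∎
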